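# A Short Proof of the Central Limit Theorem for Conditional Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the conditional Central Limit Theorem of Sinn and Chen (2013), including the formula for the asymptotic variance. The original proof relies on Dobrushin's theorem for non-stationary Markov chains. Here, a coupling bounds the error made by cutting the chain at a given time, and Hölder's inequality shows that this bound is integrable. The result then follows from Birkhoff's ergodic theorem and Lévy's continuity theorem. The argument also shows that the concentration assumption of the original theorem is unnecessary, and that the asymptotic variance is strictly positive.

## 1 INTRODUCTION

A Conditional Markov Chain is a Conditional Random Field (Lafferty et al., 2001) whose latent states are arranged on a line. Once the observations are fixed, these states form a Markov chain with time-dependent transition probabilities. If the feature functions are unbounded, the transitions may be arbitrarily close to deterministic.

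The large-sample theory of these models was developed by Sinn and Poupart (2011) and Sinn and Chen (2012). The main result of Sinn and Chen (2013, Theorem 2) has two parts. The first states that additive functionals are asymptotically normal for almost every sequence of observations. It is deduced from the theorem of Dobrushin (1956). The second identifies the asymptotic variance, using an additional concentration assumption and a mixing theorem from (Sinn and Chen, 2012).

The shortest proof of Dobrushin's theorem known to us is the martingale proof of Sethuraman and Varadhan (2005); Peligrad (2012) gives a version for maximal correlations. Central Limit Theorems for Markov chains in random environments were obtained by Cogburn (1991) and Kifer (1998). More recently, Hafouta and Williams (2025) and Hafouta (2026) have treated non-uniform Doeblin conditions under mixing assumptions on the environment. In the present setting the environment is only ergodic.

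This paper proves both parts directly, without martingales and without invoking any other Central Limit Theorem. The plan of factorizing the characteristic function over adjacent blocks is that of Newman (1980) for associated variables. Covariance inequalities for Lipschitz functions serve the same purpose in (Doukhan and Louhichi, 1999) and (Bulinski and Suquet, 2001). Our contribution is to show that, for Conditional Markov Chains, a single explicit stationary sequence $W_t$ bounds every error term in both parts, and that it is integrable without any mixing of the observations.

Section 2 describes the model. Section 3 contains the proof and compares it with the earlier one. Section 4 concludes.

## 2 CONDITIONAL MARKOV CHAINS

**Preliminaries.** The observations $\boldsymbol X=(X_t)_{t\in\mathbb Z}$ take values in a metric space $\mathcal X$, and the latent states $\boldsymbol Y=(Y_t)_{t\in\mathbb Z}$ in a finite set $\mathcal Y$. All functions on $\mathcal X$ are Borel measurable. A subscript $\boldsymbol x$, as in $\mathbb P_{\boldsymbol x}$ or $\mathbb E_{\boldsymbol x}$, indicates conditioning on $\boldsymbol X=\boldsymbol x$. Intervals are intervals of integers.

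For $h:\mathcal Y\to\mathbb C$ let $\operatorname{osc}h=\max_{j,k}|h(j)-h(k)|$. For complex random variables we write $\operatorname{Cov}(U,V)=\mathbb E[UV]-\mathbb E[U]\,\mathbb E[V]$.

**Definition.** The model is specified by feature functions $\boldsymbol f$ and weights $\boldsymbol\lambda$, subject to the following condition:

(A1) The vectors $\boldsymbol\lambda$ and $\boldsymbol f(x,i,j)$, for $x\in\mathcal X$ and $i,j\in\mathcal Y$, have finite entries.

Put
$$m(x,i,j):=\exp(\boldsymbol\lambda^T\boldsymbol f(x,i,j)),\qquad F(x):=\sum_{i,j\in\mathcal Y}|\log m(x,i,j)|.$$
The law of $(Y_s,\dots,Y_t)$ under $\mathbb P_{\boldsymbol x}$ is the limit, as $N\to\infty$, of its law in the finite chain with weights proportional to $\prod_{r=s-N}^{t+N}m(x_r,y_{r-1},y_r)$. As in (Sinn and Chen, 2013), the standing hypothesis is that the conditional distribution of $\boldsymbol Y$ is given by these limits. The definition commutes with time shifts.

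**Properties.** For $s<t$ there are positive vectors $c,d$, depending on $s,t,\boldsymbol x$, such that
$$\mathbb P_{\boldsymbol x}(Y_s=y_s,\dots,Y_t=y_t)=c(y_s)\,d(y_t)\prod_{r=s+1}^{t}m(x_r,y_{r-1},y_r).\tag{1}$$
Indeed, the finite chains have marginals of this form, and a limit of the non-negative rank-one matrices $(c(i)d(j))$ is non-negative of rank at most one. This gives (1) with $c,d\ge0$. Summing the formula for $[s-1,t+1]$ over its two end states makes $c,d$ positive.

By (1), $\boldsymbol Y$ is a Markov chain under $\mathbb P_{\boldsymbol x}$, in either direction of time. We need two lower bounds. The first is the classical cross-ratio estimate for positive matrices (Seneta, 2006), whose forward version also underlies the original proof.

**Proposition 1.** *Assume* (A1) *and let $\varepsilon_t:=e^{-F(x_t)}$.*

*(i) If $K$ is the transition matrix from $Y_{t-1}$ to $Y_t$, or from $Y_t$ to $Y_{t-1}$, then $K(i,j)\ge\varepsilon_tK(k,j)$ for all $i,j,k$.*

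*(ii) $\mathbb P_{\boldsymbol x}(Y_t=j\mid Y_{t-1},Y_{t+1})\ge\varepsilon_t\varepsilon_{t+1}/|\mathcal Y|$ for all $j$.*

*Proof.* (i) By (1), the forward matrix satisfies
$$\frac{K(i,j)K(k,l)}{K(k,j)K(i,l)}=\frac{m(x_t,i,j)\,m(x_t,k,l)}{m(x_t,k,j)\,m(x_t,i,l)}\ge\varepsilon_t,$$
since the ratio either equals $1$ or involves four distinct entries of $m$. Multiply by $K(k,j)K(i,l)$ and sum over $l$. For the backward matrix, transpose $m$.

(ii) By (1), these probabilities are proportional to $m(x_t,Y_{t-1},j)\,m(x_{t+1},j,Y_{t+1})$. The ratio of any two is at least $\varepsilon_t\varepsilon_{t+1}$, and the largest is at least $1/|\mathcal Y|$. □

## 3 CENTRAL LIMIT THEOREMS

Let $g:\mathcal X\times\mathcal Y\to\mathbb R$. For a sequence $\boldsymbol x$ and a finite set $I\subset\mathbb Z$, write
$$\xi_t:=g(x_t,Y_t)-\mathbb E_{\boldsymbol x}[g(x_t,Y_t)],\qquad S_I:=\sum_{t\in I}\xi_t.$$
We study $S_n:=S_{[1,n]}$ and its variance $\sigma_n^2(\boldsymbol x):=\operatorname{Var}_{\boldsymbol x}(S_n)$.

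Put $a_t:=\operatorname{osc}g(x_t,\cdot)$, so that $|\xi_t|\le a_t$, and put $\rho_t:=1-\varepsilon_t$. Define
$$w_{s,u}:=a_s\,a_u\prod_{r=s+1}^{u}\rho_r\quad(s\le u),\qquad W_t:=\sum_{s\le t}\sum_{u\ge t}w_{s,u}.$$
The quantity $W_t$ is the cost of cutting the chain at time $t$.

### 3.1 A Bound for Fixed Observations

In this subsection $\boldsymbol x$ is fixed and only (A1) is assumed.

**Theorem 1.** *For all integers $n,b\ge1$ and all real $\theta\neq0$,*
$$\Big|\mathbb E_{\boldsymbol x}[e^{\mathrm i\theta S_n}]-e^{-\theta^2\sigma_n^2(\boldsymbol x)/2}\Big|\le b^2|\theta|^3\sum_{t=1}^na_t^3+\frac{2\theta^2}{b}\sum_{t=1}^nW_t.$$

The proof rests on a covariance inequality, which comes from the coupling of Doeblin (1938).

**Lemma 1.** *Let $I\subset(-\infty,t]$ and $J\subset[t,\infty)$ be finite, and let $h:\mathbb R\to\mathbb C$ be Lipschitz with constant $L>0$. Then*
$$\big|\operatorname{Cov}_{\boldsymbol x}(h(S_I),h(S_J))\big|\le L^2\sum_{s\in I}\sum_{u\in J}w_{s,u}\le L^2W_t.$$

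*Proof.* Let $h_I(y):=\mathbb E_{\boldsymbol x}[h(S_I)\mid Y_t=y]$, and define $h_J$ likewise. By the Markov property, the covariance equals $\operatorname{Cov}_{\boldsymbol x}(h_I(Y_t),h_J(Y_t))$. Its modulus is therefore at most $\operatorname{osc}h_I\cdot\operatorname{osc}h_J$.

By Proposition 1(i), all rows of the transition matrix from time $r-1$ to time $r$ dominate a common measure of mass $\varepsilon_r$. Hence two copies of the chain, started from any two states at time $t$, can be coupled so that they merge at step $r$ with conditional probability at least $\varepsilon_r$, and stay together once merged. They differ at time $u\ge t$ with probability at most $\prod_{r=t+1}^u\rho_r$. The same argument applies backwards in time. Thus
$$\operatorname{osc}h_J\le L\sum_{u\in J}a_u\prod_{r=t+1}^u\rho_r,\qquad \operatorname{osc}h_I\le L\sum_{s\in I}a_s\prod_{r=s+1}^t\rho_r.$$
Multiplying the two bounds proves the claim. □

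*Proof of Theorem 1.* For an interval $I$ let
$$v_I:=\theta^2\operatorname{Var}_{\boldsymbol x}(S_I),\qquad \Delta(I):=\big|\mathbb E_{\boldsymbol x}[e^{\mathrm i\theta S_I}]-e^{-v_I/2}\big|.$$
Suppose that $I$ ends at $t$ and $J$ begins at $t+1$. Lemma 1, with $h(z)=e^{\mathrm i\theta z}$ and with $h(z)=\theta z$, gives
$$\big|\mathbb E_{\boldsymbol x}[e^{\mathrm i\theta S_{I\cup J}}]-\mathbb E_{\boldsymbol x}[e^{\mathrm i\theta S_I}]\,\mathbb E_{\boldsymbol x}[e^{\mathrm i\theta S_J}]\big|\le\theta^2W_t,$$
$$\big|e^{-v_{I\cup J}/2}-e^{-v_I/2}e^{-v_J/2}\big|\le\tfrac12|v_{I\cup J}-v_I-v_J|\le\theta^2W_t.$$
All the factors have modulus at most one, so
$$\Delta(I\cup J)\le\Delta(I)+\Delta(J)+2\theta^2W_t.\tag{2}$$

Next suppose that $|I|\le b$, and let $A:=|\theta|\sum_{t\in I}a_t$. Then $|\theta S_I|\le A$ and $v_I\le A^2$. By Taylor's formula, the number $1-v_I/2$ is within $A^3/6$ of $\mathbb E_{\boldsymbol x}[e^{\mathrm i\theta S_I}]$, and within $\min(v_I/2,v_I^2/8)\le A^3/4$ of $e^{-v_I/2}$. Hence
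$$\Delta(I)\le A^3\le b^2|\theta|^3\sum_{t\in I}a_t^3.\tag{3}$$

Finally, some residue class modulo $b$ carries at most a fraction $1/b$ of $\sum_{t=1}^nW_t$. Cut $[1,n]$ after each time in this class, so that the pieces have length at most $b$. Apply (2) to each cut and (3) to each piece. □

### 3.2 The Conditional Case

From now on, $a_t$, $\varepsilon_t$, $\rho_t$, $w_{s,u}$ and $W_t$ are evaluated at $\boldsymbol x=\boldsymbol X$.

**Assumptions.** In addition to (A1), we use the following conditions:

(A2) $\boldsymbol X$ is stationary and ergodic.

(A3) $\mathbb P(a_0>0)>0$.

(A4) There are $p,q\in(1,\infty)$ with $\frac1p+\frac1q=1$ such that $\mathbb E[a_0^{2p}]<\infty$ and $\mathbb E[e^{3qF(X_0)}]<\infty$.

Sinn and Chen (2013) state their theorem for $g(x,y)=g(x)\mathbf 1(y=j)$ with $|\mathcal Y|>1$. In that case $a_t=|g(X_t)|$, and (A1)–(A4) are exactly their assumptions. For part (ii) they also assume a Hoeffding-type inequality for $\boldsymbol X$, their (A5), which we do not need.

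**Main result.** The following statement contains Theorem 2 of Sinn and Chen (2013).

**Theorem 2.** *Assume* (A1)–(A4).

*(i) For almost every realization $\boldsymbol x$ of $\boldsymbol X$, the law of $S_n/\sigma_n(\boldsymbol x)$ under $\mathbb P_{\boldsymbol x}$ converges to $\mathcal N(0,1)$.*

*(ii) Almost surely, $\frac1n\sigma_n^2(\boldsymbol X)$ converges to*
$$\sigma^2:=\sum_{k=-\infty}^{\infty}\mathbb E\big[\operatorname{Cov}(g(X_0,Y_0),g(X_k,Y_k)\mid\boldsymbol X)\big].$$
*The series converges absolutely, and $0<\sigma^2<\infty$.*

**Proofs.** We need two further lemmas. The first shows that the cost of a cut has finite mean.

**Lemma 2.** *Under* (A2) *and* (A4), $\mathbb E[W_0]<\infty$.

*Proof.* For $k\ge1$ we have $\rho_0^k\le e^{-k\varepsilon_0}\le6(k\varepsilon_0)^{-3}$. Apply Hölder's inequality to $w_{0,k}$, with exponent $2p$ for $a_0$ and $a_k$, and exponent $kq$ for each of $\rho_1,\dots,\rho_k$. By stationarity,
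$$\mathbb E[w_{0,k}]\le\|a_0\|_{2p}^2\,\|\rho_0^k\|_q\le6k^{-3}\,\|a_0\|_{2p}^2\,\|e^{3F(X_0)}\|_q.$$
Also $\mathbb E[w_{0,0}]=\mathbb E[a_0^2]<\infty$. There are $k+1$ pairs $s\le0\le u$ with $u-s=k$, so
$$\mathbb E[W_0]=\sum_{k\ge0}(k+1)\,\mathbb E[w_{0,k}]<\infty.\qquad\square$$

The second lemma bounds the variance from below. It uses conditioning on a sublattice, a standard device for Gibbs fields (cf. Dobrushin and Tirozzi, 1977).

**Lemma 3.** *For every $n\ge1$,*
$$2\sigma_n^2(\boldsymbol X)\ge\sum_{t=1}^n\big(a_t\,\varepsilon_t\,\varepsilon_{t+1}/|\mathcal Y|\big)^2.$$

*Proof.* Fix $\boldsymbol x$ and condition on the states at the odd times in $[0,n+1]$. By (1), the states at the even times $t\in[1,n]$ become independent, with the laws $\pi_t$ considered in Proposition 1(ii). The conditional variance of such a $\xi_t$ is
$$\tfrac12\sum_{j,k}\pi_t(j)\pi_t(k)\big(g(x_t,j)-g(x_t,k)\big)^2\ge\big(a_t\,\varepsilon_t\,\varepsilon_{t+1}/|\mathcal Y|\big)^2.$$
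The variance of $S_n$ is at least its expected conditional variance, hence at least the sum of these bounds over even $t$. Exchange odd and even, and add the two inequalities. □

*Proof of Theorem 2.* By Lemma 2 and Birkhoff's ergodic theorem, almost surely
$$\frac1n\sum_{t=1}^nW_t\to\mathbb E[W_0]<\infty,\qquad\text{and hence}\qquad W_n=o(n).\tag{4}$$

(ii) Let $C_{s,u}:=\operatorname{Cov}(\xi_s,\xi_u\mid\boldsymbol X)$. Lemma 1, applied to single sites, gives $|C_{s,u}|\le w_{s,u}$ for $s\le u$. Thus $\sum_{u\in\mathbb Z}|C_{t,u}|\le W_t$. It follows that the series for $\sigma^2$ converges absolutely, and that the variables $H_t:=\sum_{u\in\mathbb Z}C_{t,u}$ are the shifts of one integrable function of $\boldsymbol X$ with mean $\sigma^2$. Moreover,
$$\Big|\sum_{t=1}^nH_t-\sigma_n^2(\boldsymbol X)\Big|\le\sum_{t=1}^n\sum_{u\notin[1,n]}|C_{t,u}|\le W_0+W_n=o(n).$$
The ergodic theorem now gives $\frac1n\sigma_n^2(\boldsymbol X)\to\sigma^2$ almost surely. Applied to the sum in Lemma 3, it also gives
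$$2\sigma^2\ge\mathbb E\big[(a_0\varepsilon_0\varepsilon_1/|\mathcal Y|)^2\big],$$
which is positive by (A3).

(i) Fix a sequence $\boldsymbol x$ for which (4) and (ii) hold. Since $a_t^2\le W_t$,
$$\sum_{t=1}^na_t^3\le\Big(\max_{1\le t\le n}W_t\Big)^{1/2}\sum_{t=1}^nW_t=o(n^{3/2}).$$
Use Theorem 1 with $\theta/\sigma_n(\boldsymbol x)$ in place of $\theta$. As $\sigma_n^2(\boldsymbol x)\sim n\sigma^2$, we obtain for all $\theta$ and $b$
$$\limsup_{n\to\infty}\Big|\mathbb E_{\boldsymbol x}[e^{\mathrm i\theta S_n/\sigma_n(\boldsymbol x)}]-e^{-\theta^2/2}\Big|\le\frac{2\theta^2\,\mathbb E[W_0]}{b\,\sigma^2}.$$
Let $b\to\infty$ and apply Lévy's continuity theorem. □

### 3.3 Discussion

**Comparison with the earlier proof.** Sinn and Chen (2013) use three lemmas to verify the hypothesis of Dobrushin's theorem. The proof of that theorem by Sethuraman and Varadhan (2005) in turn needs a martingale approximation, an oscillation estimate, a law of large numbers for the conditional variances, and the martingale Central Limit Theorem. Section 3.1 replaces these four steps with one coupling and Taylor's formula. Their variance lower bound, which rests on a spectral estimate in $L^2$, is replaced by Lemma 3. Part (ii) needs no separate mixing theorem, since it uses the same $W_t$ as part (i).

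These savings come from two features of the model: the observations are stationary, and Proposition 1(i) holds in both directions of time. We do not reprove Dobrushin's theorem for general triangular arrays.

**Weaker moment conditions.** Assumption (A4) enters only through $\mathbb E[W_0]<\infty$. For any $\gamma>2$, the bound $e^{-z}\le C_\gamma z^{-\gamma}$ on $(0,\infty)$ can be used in Lemma 2. Hence the exponent $3q$ in (A4) may be lowered to $\gamma q$.

**Bounded features.** If $\boldsymbol f$ is bounded, then $\rho_t\le\bar\rho$ for a constant $\bar\rho<1$, and $\mathbb E[w_{0,k}]\le\bar\rho^{\,k}\,\mathbb E[a_0^2]$. Theorem 2 then holds with $\mathbb E[a_0^2]<\infty$ in place of (A4). The corresponding remark in (Sinn and Chen, 2013) requires a moment of order greater than two.

### 3.4 The Unconditional Case

The concentration assumption can also be dropped from the unconditional limit statement in (Sinn and Chen, 2013, Theorem 3).

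**Corollary 1.** *Assume* (A1)–(A4)*, let $g(X_0,Y_0)$ be integrable with mean $\mu$, and suppose that*
$$T_n:=\frac1{\sqrt n}\sum_{t=1}^n\big(\mathbb E[g(X_t,Y_t)\mid\boldsymbol X]-\mu\big)\xrightarrow{d}\mathcal N(0,\tau^2).$$
*Then $\frac1{\sqrt n}\sum_{t=1}^n(g(X_t,Y_t)-\mu)\xrightarrow{d}\mathcal N(0,\sigma^2+\tau^2)$.*

*Proof.* The characteristic function in question is $\mathbb E\big[e^{\mathrm i\theta T_n}\,\mathbb E[e^{\mathrm i\theta S_n/\sqrt n}\mid\boldsymbol X]\big]$. By Theorem 2 and dominated convergence, it equals $e^{-\theta^2\sigma^2/2}\,\mathbb E[e^{\mathrm i\theta T_n}]+o(1)$. □

## 4 CONCLUSIONS

Both parts of the conditional Central Limit Theorem follow from the integrability of $W_t$, together with an elementary lower bound on the variance. Cutting the chain at the two ends of the sample gives the variance formula, and cutting it every $b$ steps gives asymptotic normality. The argument gives no information on the fluctuations of the conditional means, so the question of Sinn and Chen (2013) about when these are asymptotically normal is not addressed here.
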